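# Inapproximability and Uncomputability of Dynamic Fence Insertion for PSO, Power, and Release/Acquire

Claude

*Autonomous unpublished manuscript*

**Abstract.** An SC-preserving compiler adds fences to a concurrent program until all its happens-before traces are sequentially consistent (SC). Where this property is decidable, an optimal static placement of fences can be computed. Far fewer fences may be executed, however, if the threads decide at run time whether to fence. We show that the worst-case number of executed fences cannot be minimized, not even approximately.

We consider compilers that keep the accesses of the program and insert arbitrary non-blocking code made of local computation, fences, and loads and stores of auxiliary addresses. For every such compiler and every n, there is a finite-state program for which the compiler's output can execute n fences, while some finite-state instrumentation never executes more than four. There are also finite-state programs for which four fences suffice, but every computable instrumentation needs n. The number of threads grows with n.

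The results hold for PSO, ARMv8, RISC-V, Power, and relaxed RC11 when every barrier is counted. With two in place of four, they hold for release/acquire and for Power with free lightweight fences, and there also when auxiliary addresses are forbidden. TSO remains open.

## 1 Introduction

Multiprocessors are fast because they do not wait for the memory. A store is put into a buffer or sent over a network, and the thread moves on. Programmers prefer sequential consistency (SC), where every command takes effect at once. An SC-preserving compiler closes the gap. It inserts fences that make the program *robust*: every relaxed computation has the happens-before trace of an SC computation [19]. Fences are slow, so the compiled program should execute few of them.

Derevenetc, Meyer, and Schweizer [7] divide the work of such a compiler into checking robustness and inferring fences. They regard the former as the main task and simplify it for store-atomic models. By their locality theorem, it is enough to look for violations in which one thread delays stores. For finite-state programs, robustness is now known to be in PSPACE for a wide range of models [5,6,9,10]. An optimal set of fence positions can then be found by search.

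A set of positions is not the best a compiler can produce. Whether a fence is needed may depend on the values a thread has read, or on what another thread could tell it. We therefore let the compiler emit an *instrumentation*. It keeps the original accesses and surrounds them with non-blocking code that may compute, load and store auxiliary addresses, and fence. The *cost* of an instrumentation is the largest number of fences in one computation.

We prove two results about this problem. The first, inapproximability, says that no compiler stays within any function of the optimum: *for every compiler and every n, some finite-state program has a correct finite-state instrumentation of cost at most four, but the compiler's output has cost at least n.* The second, uncomputability, says that even hand-written code may fail: *for every n, some finite-state program has optimum at most four, but all its correct computable instrumentations have cost at least n.* We also show that optimum at most four cannot be told apart algorithmically from optimum at least n.

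The theorems cover two families of models. The first ranges from PSO, and hence the PGAS model of [7], to Power. Here every barrier is counted. The second consists of release/acquire and of Power with a free lightweight fence between any two accesses. For this family, the theorems also hold for plain conditional fences, without auxiliary addresses. The hard programs are built by diagonalization, and their number of threads grows with n.

Both theorems rest on a game for n workers, one of whom has to volunteer for a fence. If the workers can solve a certain separation problem, exactly one volunteers. If they cannot, all n can be made to volunteer at once. The main difficulty is to force this game on threads that are free to talk to each other. Two technical lemmas are proved in the appendix.

## 2 Related Work

Shasha and Snir [19] introduced the trace criterion and determined the orderings that straight-line code has to preserve. Choosing a smallest set of fence positions is NP-hard in general [12]. It has been approached with integer programming [1,5], and it is polynomial for a class of structured programs [20]. These works choose among finitely many placements. Lin, Nagarajan, and Gupta [13] observed that most executions of statically placed fences are unnecessary, and proposed hardware to skip them. Our results limit what software can achieve in this direction. Figure 1 summarizes them.

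| Model | What is counted | Optimum | Compiler |
|---|---|---|---|
| TSO | fences | open | open |
| PSO, PGAS as in [7] | all barriers | ≤ 4 | ≥ n |
| ARMv8, RISC-V, Power, relaxed RC11 | all barriers | ≤ 4 | ≥ n |
| Release/acquire, Power with lwsync everywhere | full fences | ≤ 2 | ≥ n |

*Fig. 1. Gaps established for every compiler and every n.*

Attiya et al. [3] and Nataf and Moses [14] show that implementations of certain objects cannot avoid synchronization. In our setting, cheap solutions exist but cannot be found. Kobus Conrado et al. [9] prove robustness undecidable for a model that admits causal cycles. Our theorems include PSO and release/acquire, where robustness is decidable.

Finding an instrumentation is a distributed synthesis problem, and we use two ideas from that area. Giving processes neighboring configurations of a machine, without telling them which one they have, goes back to Pnueli and Rosner [15]. Hiding such information from processes with causal memory, by means of independent counters, is due to Gimbert [8]. Those works concern the existence of a controller for a specification chosen by the reduction. Here the specification is robustness, controllers always exist, and the task is to obtain an unbounded gap in their cost. Diagonalizing against computable solutions of a combinatorial problem is in the tradition of Bean [4].

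## 3 Dynamic Fences on an Example

Consider the following program under PSO. All addresses are initially 0. The command `await f` loads f and asserts that the value is not 0.

```
t1: choose s in 1..m          t2: await done
    done ← 1                      for k = 1..m:
    y[s] ← 1                          x[k] ← 1
    r ← x[s]                          r ← y[k]
```

Without a fence in round s of t2, the loads of x[s] and y[s] can both return 0, which is impossible under SC. Since t2 does not know s, a static placement executes m fences in t2.

Three fences are enough. Thread t1 writes s to an auxiliary address and fences before it raises `done`. Thread t2 reads this address and fences only in round s. The third fence precedes the load of t1.

Suppose now that several threads know s, and that t2 waits for all of them. Then any one of them can pay for informing t2. Locality blames the violation on t2, but it does not say who should fence.

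Under release/acquire, such a choice arises even without auxiliary addresses:

```
t1: x ← 1        t2: await y        t3: z ← 1
    y ← 1            r ← z              r ← x
```

The loads of z and x can both return 0 unless t3 fences and *one of* t1 and t2 fences. Our programs offer a choice of this kind to n threads, and make it hard for them to agree.

## 4 Concurrent Programs

*Syntax.* We use the language of [7]. A program has finitely many threads, each with finitely many registers and labelled instructions. The instructions are loads, stores, assignments, and asserts. Several instructions may share a label, which yields non-deterministic choice. A thread stops at a failing assert. Source programs contain no fences. A program is *finite-state* if its domain of values and addresses is finite.

*Semantics.* A *trace* consists of a finite run of each thread, together with four relations.

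- The program order po totally orders the actions of each thread.
- The store order st totally orders the stores to each address.
- The source relation src assigns to each load a store with the same address and value. A load without a source returns 0.
- The conflict relation cf leads from a load to all stores that follow its source in st. If there is no source, it leads to all stores to the address.

Let com = src ∪ st ∪ cf. The happens-before relation is hb = po ∪ com. A trace belongs to an SC computation if and only if hb is acyclic [19]. The *causal order* is ⇝ = (po ∪ src)⁺. A *model* is a set of allowed traces.

**Partial Store Ordering.** Under PSO, each thread has one FIFO buffer per address. A store enters the buffer and later moves to the memory. A load returns the thread's latest buffered store to the address if there is one, and the value in memory otherwise. A fence waits until the thread's buffers are empty. All buffers are emptied at the end. This is the model of [7], with our fence being their `scfence`.

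**Weak Models.** We call a model *weak* if it has three properties.

- (W1) It allows every PSO trace. If the model has lighter barriers, this remains true when fences are replaced by them.
- (W2) In an allowed trace, hb is acyclic on the accesses to any one address.
- (W3) It forbids the fenced store-buffering and message-passing cycles between two threads:

  store x →po fence →po load y →cf store y →po fence →po load x →cf store x,

  store x →po fence →po store y →src load y →po fence →po load x →cf store x.

These are standard properties of PSO, of ARMv8 [16], RISC-V [17], and Power [2] with plain accesses, and of RC11 [11] with relaxed accesses and SC fences.

**Causal Models.** We call two models *causal*. The first is RC11 with release stores, acquire loads, and SC fences. The second is Power with an `lwsync` between any two consecutive accesses of a thread, where a fence is a `sync`. Appendix A recalls the axioms and proves the following.

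**Lemma 1.** *Both causal models have these properties.*

1. *They satisfy (W2), and they forbid the message-passing cycle even without fences.*
2. *They forbid the following cycle, in which the* src *and* cf *edges connect different threads:*

   store x →po store →src load →po fence →po store →src load →po load z →cf store z →po fence →po load x →cf store x.
3. *They allow every trace in which* po ∪ src ∪ st *is acyclic,* ⇝;com\* *is irreflexive, and all fences on* hb*-cycles belong to one thread.*

## 5 Robustness and Instrumentation

An *instrumentation* of a program gives each thread an additional private state. It places a *block* of deterministic code before and after every instruction. A block sees the chosen instruction and the registers, but cannot change them. It may update the private state, execute fences, and load and store *auxiliary addresses*. These are initially 0 and are disjoint from the addresses of the program. Blocks are *non-blocking*: run in isolation, on any content of the auxiliary memory, they terminate.

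In general, blocks may use arbitrary functions. An instrumentation is *computable* if its blocks are given by algorithms. It is *finite-state* if it uses finitely many private states, auxiliary addresses, and values. It is *silent* if it uses no auxiliary addresses.

An instrumentation is *correct* if, in every allowed trace of the instrumented program, hb is acyclic on the original actions. Its *cost* is the supremum of the number of fences in an allowed trace. In a weak model, lighter barriers may be used as well and count as fences. The *optimum* of a program is the least cost of a correct instrumentation.

A *compiler* is an algorithm that maps every finite-state program to a correct computable instrumentation. We do not bound the resources of the compiler or of its output.

For the rest of the paper, fix a model. Let **c = 4** if it is weak and **c = 2** if it is causal. Throughout, n ≥ 2.

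## 6 The Volunteer Game

### 6.1 Separators

Given a threshold b, the *type* of a number t consists of min(t,b) and the parity of t. The type of a vector is taken componentwise. A subset of ℕʳ is *simple* if, for some threshold, membership depends only on the type. Finite sets are simple.

A *grid graph* of dimension r consists of a simple set U ⊆ ℕʳ of vertices and two disjoint simple subsets A, Z ⊆ U. An *edge* is a pair (u,w) of vertices with w − u ∈ {0,1}ʳ. In particular, (u,u) is an edge.

A *defect* of a function φ: U → {0,1} is an edge (u,w) of one of three kinds:

- (D1) φ(u) ≠ φ(w).
- (D2) u = w ∈ A and φ(u) = 1.
- (D3) u = w ∈ Z and φ(u) = 0.

A function without defects is a *separator*. We call it *finite* if φ⁻¹(1) is finite. Separators can be made to predict computations, as the next lemma shows. Its proof is in Appendix B.

**Lemma 2 (Machines).** *Let T be a deterministic counter machine whose output, if any, is 0 or 1. Let K be ℕ or a finite set of inputs. One can compute a grid graph G(T,K), whose dimension depends only on T, and vertices vₖ ∉ Z for k ∈ K, such that:*

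1. *If T outputs o on k ∈ K, then every separator maps vₖ to o.*
2. *There is a separator. If K is finite and T halts on all of K, there is a finite one.*

### 6.2 Policies

The game is played by workers 1,…,n on a grid graph. A *scenario* is a sequence of edges (u₁,w₁),…,(uₙ₋₁,wₙ₋₁). Worker j < n receives the *question* (u₁,…,uⱼ₋₁,wⱼ). Worker n receives (u₁,…,uₙ₋₁). So the later workers know the last vertex given to worker j only up to one edge.

Let e be the least j with wⱼ ∈ Z, and let e = n if there is none. The *responsible* workers are e and all j < e with wⱼ ∉ A.

A *policy* π consists of functions π₁,…,πₙ from questions to {0,1}. Worker j *volunteers* if πⱼ maps its question to 1. The policy is *valid* if some responsible worker volunteers in every scenario. It is *wasteful* if all n workers volunteer in some scenario.

**Lemma 3 (One Volunteer).** *Let φ be a separator. Let worker j volunteer if and only if φ(u₁) = … = φ(uⱼ₋₁) = 0 and, in case j < n, φ(wⱼ) = 1. Then every scenario has exactly one volunteer, and it is responsible.*

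*Proof.* We have φ(uⱼ) = φ(wⱼ) for all j. So the only volunteer is the least j with φ(wⱼ) = 1, or n if there is none. Since φ is 1 on Z, we have j ≤ e. If j < e, then wⱼ ∉ A because φ is 0 on A. ∎

A *defect chain* of a policy π is a sequence (u₁,w₁),…,(uₙ₋₁,wₙ₋₁) in which each (uⱼ,wⱼ) is a defect of the function

φⱼ = πⱼ(u₁,…,uⱼ₋₁, ·).

**Lemma 4 (Defects).** *A valid policy with a defect chain is wasteful.*

*Proof.* By induction on j < n, we choose wⱼ⁺, wⱼ⁻ ∈ {uⱼ,wⱼ} such that

- φⱼ(wⱼ⁺) = 1, and
- φⱼ(wⱼ⁻) = 0 or wⱼ⁻ ∈ A.

Assume this has been done for all k < j. Consider any scenario that begins with the edges (uₖ,wₖ⁻) for k < j. A responsible worker k < j has wₖ⁻ ∉ A, since A and Z are disjoint. Hence no responsible worker k < j volunteers.

Suppose the j-th defect is of kind (D3). Complete the scenario by repeating (uⱼ,uⱼ). Then e ≤ j and worker j does not volunteer, which contradicts validity. For kind (D1), let wⱼ⁺ and wⱼ⁻ be the endpoints with value 1 and 0, respectively. For kind (D2), let both be uⱼ. This completes the induction.

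In the scenario formed by all edges (uₖ,wₖ⁻), no responsible worker k < n volunteers. By validity, πₙ(u₁,…,uₙ₋₁) = 1. Worker n receives the same question in the scenario formed by the edges (uₖ,wₖ⁺). There all workers volunteer. ∎

The link to fences is the following proposition. We defer its proof to Section 9.

**Proposition 1 (Reduction).** *From n and a grid graph G one can compute a finite-state program P and a finite set I, where I depends only on n and the dimension of G, such that:*

- *(R1) If G has a separator, then P has a correct instrumentation of cost at most c. If the separator is finite, the instrumentation can be chosen finite-state.*
- *(R2) Every instrumentation J of P defines policies πⁱ for i ∈ I. If J is computable, so are the policies, uniformly in G, J, and i. If J is correct and has cost less than n, then some πⁱ is valid and not wasteful.*

*For causal models, the statement also holds with all instrumentations restricted to silent ones.*

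## 7 Inapproximability

**Theorem 1 (Inapproximability).** *Consider a weak or causal model. For every compiler C and every n, there is a finite-state program P that has a correct finite-state instrumentation of cost at most c, while C(P) has cost at least n. For causal models, this also holds with all instrumentations restricted to silent ones.*

*Proof.* We define a counter machine T. By the recursion theorem [18], T may use its own description. From it, T obtains the dimension in Lemma 2, and hence the set I. Let K be a finite set of inputs that encode the pairs (i,j) with i ∈ I and 1 ≤ j < n. The machine computes G = G(T,K), the program P of Proposition 1, the instrumentation C(P), and algorithms for its policies.

On the input k that encodes (i,j), the machine works with the policy πⁱ. For ℓ = 1,…,j−1 in turn, it searches a fixed enumeration of the edges for the first defect (u_ℓ,w_ℓ) of

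φ_ℓ = πⁱ_ℓ(u₁,…,u_{ℓ−1}, ·).

It then outputs 1 − φⱼ(vₖ). Note that the defects found do not depend on j.

We show by induction on j that T halts on (i,j) and that φⱼ has a defect. By the induction hypothesis, all j−1 searches succeed. So T halts, and its output differs from φⱼ(vₖ). By Lemma 2(1), φⱼ is not a separator.

Thus every πⁱ has a defect chain. By Lemma 4, none of them is both valid and not wasteful. By (R2), C(P) has cost at least n.

On the other hand, T halts on all of K. By Lemma 2(2), G has a finite separator, and (R1) gives the finite-state instrumentation. ∎

## 8 Uncomputability

In Theorem 1, the program depends on the compiler. We now give programs that defeat all computable instrumentations at once.

**Theorem 2 (Uncomputability).** *Consider a weak or causal model, and let n > c.*

1. *There is a finite-state program with optimum at most c whose correct computable instrumentations all have cost at least n.*
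2. *There is no algorithm that halts on every finite-state program, accepts those with a correct finite-state instrumentation of cost at most c, and rejects those with optimum at least n.*

*For causal models, this also holds with all instrumentations restricted to silent ones.*

*Proof.* Let P be the program for a grid graph G, and let J be a correct instrumentation of cost less than n. By (R2) and Lemma 4, some πⁱ has no defect chain. If we choose defects one after the other, we must therefore arrive at a function φⱼ that has none. So G has a separator, and it is computable if J is.

For (1), let T compute a partial {0,1}-valued function without a total computable extension [18]. Take G = G(T,ℕ). By Lemma 2(2) and (R1), the optimum is at most c. By Lemma 2(1), a computable separator φ would give the total extension k ↦ φ(vₖ).

For (2), take any T and add v₀ to the set A of G(T,{0}). If T outputs 0 on input 0, the finite separator of Lemma 2 maps v₀ to 0 and remains a separator. Then P has to be accepted. If T outputs 1, there is no separator, and P has to be rejected. These two sets of machines are recursively inseparable [18]. ∎

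## 9 Reduction

We prove Proposition 1. Our programs use two kinds of addresses for coordination. All other addresses are called *data*.

A *channel* is an address shared by a sender and several receivers. To send a message to receiver k, the sender stores the non-zero pair (k, message), loads the channel, and asserts that it is 0. To receive, k loads the channel, asserts that the message is addressed to k, and acknowledges by storing 0.

A *flag* is an address that is stored to at most once, with a non-zero value, and is loaded only by `await`.

We fix an order on the channels and an order on the flags. Each thread performs its channel accesses first, channel by channel in this order. It accesses flags in strictly increasing order.

**Lemma 5 (Coordination).** *In an allowed trace, the messages on a channel are received in order and without loss or duplication, except that the last one may be outstanding. Moreover,* hb *is acyclic on the channel and flag accesses.*

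*Proof.* By (W2), the accesses to a channel can be interleaved as on an atomic memory. There, messages and acknowledgements alternate. This gives the first claim.

An edge into a channel access comes from the same or an earlier channel. With (W2), no cycle contains a channel access. Give the store to the k-th flag rank 3k. Give a load of this flag rank 3k−1 if it returns 0, and rank 3k+1 otherwise. Every edge between flag accesses increases the rank. ∎

### 9.1 Weak Models

Here a thread has to fence in order to be sure that an auxiliary store becomes visible. A referee can therefore hand out the questions in private. A single referee could spend one fence and publish everything, so we use n of them.

**The Program.** Let m = n·2ⁿ. There is one *client* and there are n *teams*. Team t has its own channel, a referee, n workers, and a helper.

The referee guesses a scenario and sends each worker its question in unary. For each j < n and each coordinate d, it sends uⱼ(d) ticks to each of the workers j,…,n, possibly one more tick to worker j, and then delimiters. It only records the types of the vectors. This suffices to assert that they are vertices and to determine the responsible workers. The referee then chooses a *secret* s ∈ {1,…,m} and sends it to all workers and to the helper.

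Once the secret has been delivered, the threads of team t continue as below. The client's code is shown in full.

```
referee:   set[t] ← the set of responsible workers
worker j:  await sel; assert its value is t; done[t,j] ← 1
helper:    await sel; assert its value is t; y[s] ← 1; r ← x[s]

client:    choose t; sel ← t; await set[t]
           await done[t,j] for every j in this set
           for k = 1..m:  x[k] ← 1; r ← y[k]
```

The flags are ordered as sel, set, done. The addresses x[k] and y[k] are data. Let I be the set of pairs (t,s).

**Proof of (R1).** Each worker counts its ticks. After the assert on sel, it applies the rule of Lemma 3. If it volunteers, it writes s to an auxiliary address of its own and fences before raising its done flag.

After awaiting the done flags, the client fences and reads these auxiliary addresses. It then fences between the store and the load of the round whose number it found. The helper fences between its store and its load.

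Only one team passes the assert on sel, and it has at most one volunteer. So the cost is at most 4. For a finite separator, the workers only have to count up to a bound, and the instrumentation is finite-state.

Consider an hb-cycle on the original actions. By Lemma 5, it contains a data access. Data accesses come last in every thread, so all accesses on the cycle are data accesses. The only shared data addresses are x[s] and y[s]. Hence we have the store-buffering cycle between the helper and round s of the client.

The volunteer is responsible, so the client has read its done flag. By the message-passing part of (W3), the client has found s. It has therefore fenced in round s, and (W3) forbids the cycle.

**Proof of (R2).** By (W1), it suffices to construct PSO computations. Unless stated otherwise, the auxiliary stores of team members stay buffered until a fence or the end of the computation forces them out. All other stores reach the memory at once.

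An *opening* of a team, for a scenario and a secret, runs the channel protocol to its end, followed by the store to set[t]. Each thread pauses right after the last of these accesses that it performs. Call a team *noisy* if, in one of its openings, some thread reaches a fence.

Let π^(t,s)_j(q) = 1 if worker j of team t reaches a fence before its done store in the following simulation.

1. The worker receives q and s. Its auxiliary loads see its own stores on top of the initial memory.
2. After its last acknowledgement, that memory is replaced by the one the client leaves when run alone up to sel ← t.
3. The worker loads t from sel and proceeds to its done store.

Blocks are non-blocking, so the simulation terminates. This defines the policies and gives the claim about computability.

Let J be correct and of cost less than n. Suppose all teams are noisy. Run them one after the other, each until the first of its threads reaches a fence. They do not affect each other, since they use different addresses of P and no auxiliary store has left a buffer. Then execute the n fences. This contradicts the cost. Fix a team t that is not noisy.

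No π^(t,s) is wasteful. Otherwise, run the opening for a scenario with n volunteers, and then the client up to sel ← t. Run each worker until it reaches its first fence. Up to this point, it behaves as in the simulation. Again n fences can be executed.

It remains to find a secret whose policy is valid. For a non-empty set B of workers, consider the run of the client that selects t, reads B from set[t], finds the done flags raised, reads 0 from every y[k], and sees only its own auxiliary stores. This run depends only on B. Let F(B) be the set of rounds in which it fences between the store and the load.

Suppose π^(t,s) is not valid. Take a scenario whose responsible set B contains no volunteer. Run its opening with secret s, then the client up to sel ← t, then the workers in B up to their done stores. No team member has fenced. So the client can complete the run above, which shows |F(B)| < n.

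We claim that s ∈ F(B). If not, keep the client's store to x[s] in the buffer, and stop the client after it has loaded 0 from y[s]. Now run the helper alone, with whatever fences it executes. It stores to y[s] and loads 0 from x[s]. The original actions form an hb-cycle, which contradicts correctness.

So every secret with an invalid policy lies in one of at most 2ⁿ sets of size less than n. There are m = n·2ⁿ secrets, and one of them has a valid policy. ∎

### 9.2 Causal Models

In a causal model, a thread can pass on everything it knows with every store, at no cost. A referee would give the scenario away. We let independent clocks generate the questions instead, one clock for each coordinate.

**The Program.** For each j < n and each coordinate d there is a *clock* (j,d), which comes in n copies. A copy has a channel, a master, and one *proxy* for each of the workers j,…,n. The master sends ticks to the proxies in the cyclic order j,…,n. A proxy receives any number of ticks. It then stores the type of this number to its *report* flag and terminates.

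A *selection* names one copy of each clock and a number s ∈ {1,…,n}. Let I be the set of selections. The remaining threads are a client, n sources, n workers, and n collectors.

```
client:     choose a selection i, naming s; sel ← i; z ← 1; r ← x[s]

source s:   x[s] ← 1; ready[s] ← 1

worker j:   await sel
            await the reports of its proxies in the selected copies
            await ready[s]; done[j] ← 1

collector:  await sel
            await all reports in the selected copies
            assert that they describe a scenario
            await done[j] for every responsible j
            r ← z
```

The flags are ordered as sel, reports, ready, done. The addresses x[s] and z are data.

For k ≤ j and k < n, let a(k,j) ∈ ℕʳ list the numbers of ticks acknowledged by the proxies of worker j in the selected copies of the clocks (k,1),…,(k,r). The cyclic order and Lemma 5 give

a(k,j) − a(k,j′) ∈ {0,1}ʳ for k ≤ j ≤ j′.  (∗)

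The collector asserts that all these vectors are vertices, and that a(k,k+1) = … = a(k,n) for every k. By (∗), equality can be read off the parities. Then uₖ = a(k,n) and wₖ = a(k,k) form a scenario. The question of worker j in this scenario is the sequence of its vectors a(k,j).

**Proof of (R1).** Each proxy writes its count to an auxiliary address of its own before it reports. By Lemma 1(1), its worker reads this count after the report. Worker j fences just before its done store if all its vectors are vertices and the rule of Lemma 3 makes it volunteer. The client fences between z ← 1 and its load. For a finite separator, the counts can be cut off at a bound, and the instrumentation is finite-state.

Suppose workers j < j′ both fence. Then the separator is 1 on a(j,j) and 0 on a(j,j′). By (∗), these vertices form an edge, a contradiction. So the cost is at most 2, whether or not the reports describe a scenario.

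For correctness, write X for the store to the selected x[s], W for the store to z, and L for the client's load. The other data stores have no incoming edges from accesses. By Lemma 5, every cycle on the original actions contains X, W, L, or a load of z.

*Every cycle contains an edge L →cf X.* Without this edge, X cannot be entered and L cannot be left. The store W leads only to L and to loads of z that return 1, and these cannot be left either. Loads of z that return 0 lead only to W.

*Every cycle contains a load of z that returns 0.* The cycle has to enter the client. Since L has no source, it does so at W or at the store to sel. The latter is entered only from loads of sel that return 0. These are preceded only by channel accesses, which lie on no cycle. So the cycle enters at W, by a cf edge.

The collector that performs this load has checked the scenario. By Lemma 3, it has read the done flag of a worker that fenced after reading ready[s]. Together with the client's fence, this gives the cycle of Lemma 1(2), which is forbidden.

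**Lifting.** For (R2), we need traces in which threads learn no more than causality forces on them. Call a trace of P *tame* if it has three properties:

- The order ⇝ is irreflexive.
- The stores to each address are totally ordered by ⇝, in agreement with st.
- Each load reads the last store to its address among its causal predecessors, or 0 if there is none.

The *lifting* of a tame trace adds the blocks of an instrumentation J. Each thread stops after its last original action. We proceed along ⇝. Every store gets a time stamp, consisting of its number of causal predecessors and its thread. Stores to one address are ordered lexicographically by time stamp. An auxiliary load reads the latest store to its address that already lies in the causal past of its thread, or 0 if there is none.

Auxiliary loads create no new causal dependencies. Each block thus runs as in isolation, and terminates. The construction also has the following property: *the lifting up to an action depends only on the causal past of this action in the tame trace.*

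**Lemma 6 (Lifting).** *A part of a lifting that is closed under causal predecessors is allowed, provided all its fences on* hb*-cycles belong to the client.*

*Proof.* We check Lemma 1(3). Time stamps increase along ⇝ and st, so po ∪ src ∪ st is acyclic. Suppose b ⇝ a and a →com⁺ b. If b reads from a, we have a causal cycle. Otherwise, b writes or reads a store that is st-later than the store, or initial value, that a writes or reads. This later store causally precedes a. If a is a store, that contradicts the time stamps. If a is a load, it contradicts the fact that loads read the latest store in their causal past. ∎

A fence that is the last action of its thread lies on no cycle. So Lemma 6 lets us run any number of causally independent threads up to and including their first fences.

**Proof of (R2).** A selection and a scenario determine a tame trace of the clocks. The selected copy of (j,d) performs uⱼ(d) full rounds. It delivers one more tick to proxy j if wⱼ(d) > uⱼ(d). Then all proxies report.

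The causal past of a report after t ticks is the cyclic protocol up to that proxy's t-th acknowledgement. It does not reveal when the other proxies stop. Hence the causal past of the done store of worker j depends only on the selection i and the question q. Let πⁱⱼ(q) = 1 if the lifting of this causal past contains a fence of worker j. This is computable from J.

Let J be correct and of cost less than n. Call a clock copy or a source *noisy* if the lifting of one of its tame traces contains a fence. If all n copies of a clock are noisy, take a causally minimal fence in each, together with its past. By Lemma 6, this gives an allowed trace with n fences. The same argument applies to the sources. So there is a selection i that names nothing noisy.

The policy πⁱ is not wasteful. Otherwise, take a scenario with n volunteers and stop each worker after its first fence. Lemma 6 again gives n fences.

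Suppose πⁱ is not valid, and take a scenario without a responsible volunteer. Run the selected clocks and the selected source, the client up to its store to sel, and the responsible workers up to their done stores. Only the client has fenced.

Let every collector run up to its load of z, which returns 0. The collectors are causally independent of each other. If each of them fences on the way, Lemma 6 gives n fences. So one collector does not fence, and we drop the others.

Now let the client store to z and load 0 from x[s]. The trace is tame, because W does not causally precede the collector's load, and X does not causally precede L. In the lifting, only the client fences, so Lemma 6 allows it. But it contains the cycle

X ⇝ load of z →cf W →po L →cf X

on the original actions. This contradicts correctness, so πⁱ is valid.

**Silent Instrumentations.** For this version, keep one copy of each clock, so that a selection only names a source. Each worker plays its own proxies, clock by clock, before it awaits sel. It then stores its reports instead of awaiting them. Lemma 5, (∗), and the analysis of cycles are unchanged. A worker now counts its own ticks, so (R1) holds with a silent instrumentation.

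For (R2), the run of a worker is determined by the selection and its question, and a silent instrumentation sees nothing else. Let πⁱⱼ(q) = 1 if the worker fences in this run before its done store. Without auxiliary accesses, the lifting of an acyclic tame trace is acyclic, and so it is allowed whoever fences. The arguments above therefore yield a source without a fence, a policy that is not wasteful and, if this policy is invalid, a collector without a fence.

In the final trace, the workers that are not responsible stop after their reports. They and the masters may have fenced. But every cycle passes through X, and none of their actions is reachable from X. So Lemma 6 still applies. ∎

## 10 Discussion

On PSO and release/acquire, robustness of finite-state programs is decidable and optimal static placements are computable. Once fences may be decided at run time, no compiler for these models comes within any function of the optimal worst-case count. Locality does not prevent this. It removes the choice of who repairs a violation, but it leaves the choice of who informs that thread. In the causal models, the first choice is present as well, and conditional fences alone lead to uncomputability.

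Our proofs do not cover TSO. The first reduction hides information by delaying an auxiliary store past later stores. The second hides it by showing a store to some threads only. TSO allows neither, and we do not know whether it admits near-optimal compilers. We also do not know whether the gap is unbounded for a fixed number of threads. Finally, the theorems say nothing about compilers that block, add read-modify-write instructions, or alter the original accesses.

## A Details on the Semantics

Call a trace *coherent* if ⇝;com\* is irreflexive. Property (W2) is equivalent to the irreflexivity of po;com⁺ [2], so coherent traces satisfy it.

**Release/Acquire** [11]. A trace is allowed if it is coherent and the relation ⇝ ∪ (⇝;com⁺;⇝) is acyclic on the fences.

**Power** [2]. Let sync relate accesses of one thread that have a fence between them. Let bar consist of sync and all po-pairs of accesses other than store–load pairs. Write srce and cfe for the src and cf edges between different threads, and WW for pairs of stores. With `lwsync` everywhere, the preserved program order is contained in bar, and the definitions of [2] become:

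```
h    = bar ∪ srce
base = (bar ∪ srce;bar) ; h*
prop = (base ∩ WW) ∪ (com* ; base* ; sync ; h*)
```

A trace is allowed if it satisfies (W2), h is acyclic, cfe;prop;h\* is irreflexive, and st ∪ prop is acyclic. We call edges from the second part of prop *strong*.

*Proof of Lemma 1.* (1) Property (W2) is immediate. The message-passing cycle violates coherence. Under Power, its two stores are related by base ∩ WW, so it is a cycle of the form cfe;prop;h\*.

(2) Under release/acquire, each of the two fences reaches the other by ⇝;cf;⇝. Under Power, the load of z reaches the load of x by cf;sync. The load of x reaches the load of z by cf;base;sync;h\*. This is a cycle in prop.

(3) Under release/acquire, a cycle among the fences consists of fences on hb-cycles, so it lies in one thread. It therefore has an edge from some f to some f′ that equals or precedes f in po. The case f ⇝ f′ gives a causal cycle. The case f ⇝ a →com⁺ b ⇝ f′ gives b ⇝ a →com⁺ b. Both contradict coherence.

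Under Power, h is contained in ⇝, and prop is contained in com\*;⇝. So the first three axioms follow from coherence.

Consider a cycle in st ∪ prop. It has a strong edge, because po ∪ src ∪ st is acyclic. The fences in its strong edges belong to one thread. Choose a strong edge whose fence f is earliest in po. It begins with a →com\* b ⇝ f. Let f′ be the fence of the preceding strong edge on the cycle, which may be the same edge. Then f equals or precedes f′ in po, and f′ reaches a along po ∪ src ∪ st.

If a is a store, then a reaches b along st ∪ src, since src;cf ⊆ st. This closes a cycle in po ∪ src ∪ st. If a is a load, the edge of the cycle that ends in a is strong, since all other edges end in stores. Then f′ ⇝ a, and so b ⇝ a →com\* b. This contradicts coherence. ∎

## B Missing Proofs

*Proof of Lemma 2.* We first prepare the machine. A step changes each counter by at most one and may test counters for zero. The output is indicated by the halting state. Add a counter that is incremented in every step, and let the control state record the parities of all counters. From now on, a *configuration* has counters that agree with these parities. Let cₖ be the initial configuration for input k.

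Consider the undirected graph of steps. Each configuration has at most one successor, so the runs from two connected configurations merge. Hence a component contains at most one halting configuration. If T halts on k after t steps, every configuration in the component of cₖ reaches the same halting configuration. By the step counter, it does so within t steps. So this component is finite.

Take three copies of the machine, tagged 0, 1, and ∗. For every halting state with output o, add a transition from its copy ∗ to its copy o that leaves the counters unchanged. Define

A = {(cₖ,0) : k ∈ K},  Z = {(cₖ,1) : k ∈ K},  vₖ = (cₖ,∗).

If T outputs o on k, then vₖ is connected to (cₖ,o). This gives (1).

The component of (cₖ,1) consists of copy 1 of the component of cₖ, together with its copy ∗ if T outputs 1 on k. It contains nothing from copy 0. So the indicator function of the components that meet Z is a separator. It is finite under the assumptions of (2).

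It remains to realize this graph, with each step subdivided once, as a grid graph. Use one coordinate for every counter, control state, and transition. A configuration becomes the vector that holds its counters, a 1 for its state, and 0 elsewhere. A step from p to p′ by transition δ becomes the *midpoint* max(p,p′) + e_δ, where the maximum is componentwise and e_δ is the unit vector of δ.

Let U consist of the configurations and the midpoints. The sets U, A, and Z are described by parities and by comparisons with constants, so they are simple. Both p and p′ form an edge with their midpoint. There are no other edges between distinct vertices:

- Two configurations that form an edge have the same state. Their counters have equal parities and differ by at most one, so they coincide.
- Two midpoints that form an edge belong to the same transition. They coincide for the same reason.
- In an edge between a configuration u and the midpoint of a step from p to p′, the midpoint is the larger vector. So u has the state of p or of p′, say of p. Both u and p lie below the midpoint by at most one in each coordinate, and their parities agree. Hence u = p. ∎
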